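\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Converse Barrier Certificate Theorem for Finite-time Safety of Disturbance-affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the finite-time safety of locally Lipschitz differential equations that are affine in a measurable disturbance with values in a compact convex set. For a compact initial set inside a bounded open safe set, Li, Wu, Wu, Wang and Xue proved that safety is equivalent to the existence of a continuously differentiable, time-dependent barrier certificate. We give a short, self-contained proof of their theorem under the same hypotheses. The certificate is the negative of the mollified indicator function of a slightly enlarged reachable set. It is infinitely differentiable and satisfies the barrier inequalities exactly, so the proof needs no value function, Hamilton--Jacobi equation or approximation lemma.
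\end{abstract}

\end{frontmatter}

\section{Introduction}

A system exposed to disturbances is safe if no admissible disturbance can drive it out of a prescribed region. Barrier certificates \cite{PJ} establish this property without computing trajectories. A certificate is a function that is negative on the initial states, nonnegative where safety would be lost, and nonincreasing along the dynamics.

Converse theorems ask whether every safe system has a certificate. Over a finite horizon, Li, Wu, Wu, Wang and Xue \cite[Theorem 1]{LWWWX} showed that it does, provided that the dynamics are locally Lipschitz and affine in the disturbance, the disturbance set is compact and convex, the initial set is compact, and the safe set is bounded and open. Their proof extends the vector field to a globally Lipschitz one and introduces a value function. This function is shown to be locally Lipschitz and to solve a Hamilton--Jacobi equation in the viscosity sense. Compactness of the set of trajectories then gives a safety margin, a smoothing lemma from \cite{LSW} gives a differentiable approximation, and correction terms absorb the approximation error.

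In this paper we prove the same theorem in two steps. First, we let $A$ be the set of state--time pairs that can be reached when the dynamics may be evaluated at a slightly wrong point. A compactness argument shows that $A$ stays away from the boundary of the safe set. Second, we take
\[
v(\bm z)=-\operatorname{Prob}\{\bm z+\bm a\in A\},
\]
where $\bm a$ is a small random shift with a smooth density. A short step in a direction that is admissible at $\bm z$ is also allowed at every shifted point $\bm z+\bm a$. Such a step cannot lower the probability, which is the required derivative inequality. We need no regularity of $A$ beyond measurability, and there is no error to estimate.

\subsection{Related Work}

The theorem proved here is that of \cite{LWWWX}; the contribution is the proof. The viscosity characterization in \cite{LWWWX} could be bypassed by dynamic programming, and that paper also indicates a variant based on the marginal functions of \cite{MS}. Both shortcuts still require a Lipschitz estimate for an auxiliary function, the smoothing lemma and the error correction. The proof below uses none of these. It retains the compactness of trajectories, which \cite{LWWWX} cites and which we prove in the form needed.

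Over an infinite horizon, converse theorems have been derived from enlarged reachable sets, with robust safety as a hypothesis. Ratschan \cite{Rat} smooths the signed time to the boundary of such a set. Liu \cite{Liu} proves that its closure is asymptotically stable and applies a converse Lyapunov theorem. Bournez \cite{Bou} smooths a distance function to obtain polynomial certificates for robustly safe polynomial systems. The work closest in technique is that of Maghenem and Ghanbarpour \cite{MG}. They average a possibly discontinuous time-to-impact function against a mollifier, using the fact that shifted solutions solve an enlarged differential inclusion. Each of these arguments builds and analyses an intermediate real-valued function. Here the indicator of the set is averaged directly.

A different route uses convex duality and occupation measures \cite{Vin,PR}. For example, Henrion, Miller and Safey El Din \cite{HMS} obtain time-dependent barriers for the single integrator from an infinite-dimensional Farkas lemma and the superposition theorem. For uniformly elliptic stochastic systems, Xue \cite{Xue} obtains a finite-horizon converse from parabolic regularity theory.

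The ideas that we combine are classical. Enlarging the dynamics so that an inequality survives mollification is used in converse Lyapunov theory \cite{CLS,TP} and in Krylov's method of shaking the coefficients \cite{Kry}. Obtaining a monotone function by measuring a reachable set goes back to the time functions of Hawking \cite{Haw} and Geroch \cite{Ger}. The proof of Lemma~\ref{lem:margin} is a version of Filippov's compactness argument \cite{Fil}.

\section{Preliminaries}

This section fixes the setting, which is that of \cite{LWWWX}. We write $\|\cdot\|$ for the Euclidean norm, $\dist$ for the distance from a point to a set, and $\mathbf 1_A$ for the indicator function of a set $A$.

Consider the system
\begin{equation}\label{sys}
\dot{\bm x}=\bm f(\bm x,\bm d)=\bm f_1(\bm x)+\bm f_2(\bm x)\bm d,
\qquad \bm x\in\mathbb R^n,\quad \bm d\in\mathcal D\subseteq\mathbb R^m .
\end{equation}

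\begin{assumption}\label{ass}
1) The set $\mathcal D$ is nonempty, compact and convex. 2) The map $\bm f$ is locally Lipschitz in $\bm x$, uniformly in $\bm d\in\mathcal D$. 3) The safe set $\mathcal S\subseteq\mathbb R^n$ is bounded and open, the initial set $\mathcal X_0\subseteq\mathcal S$ is compact, and $0\le T<\infty$.
\end{assumption}

\begin{remark}\label{rem:cont}
We may and do take $\bm f_1$ and $\bm f_2$ to be continuous, even if $\mathcal D$ has empty interior. Indeed, fix $\bm d_*\in\mathcal D$ and let $P$ be the orthogonal projection onto the span of $\mathcal D-\bm d_*$. For $\bm d\in\mathcal D$ we have $\bm f(\bm x,\bm d)=\bm f(\bm x,\bm d_*)+\bm f_2(\bm x)P(\bm d-\bm d_*)$. This identity shows that $\bm f_2P$ is continuous, and it rewrites \eqref{sys} with continuous coefficients.
\end{remark}

Let $\mathcal M$ be the set of measurable signals $\bm u\colon[0,\infty)\to\mathcal D$. For $\bm u\in\mathcal M$, let $\bm\phi^{\bm u}_{\bm x_0}$ be the maximal solution of \eqref{sys} with $\bm d=\bm u(t)$ that starts from $\bm x_0$ at time $0$.

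\begin{definition}[Finite-time Safety]
System \eqref{sys} is \emph{safe over} $[0,T]$ if $\bm\phi^{\bm u}_{\bm x_0}(t)$ is defined and lies in $\mathcal S$ for all $\bm x_0\in\mathcal X_0$, $\bm u\in\mathcal M$ and $t\in[0,T]$.
\end{definition}

\begin{definition}[Time-Dependent Barrier Certificates]
A \emph{time-dependent barrier certificate} is a continuously differentiable function $v\colon\mathbb R^n\times[0,T]\to\mathbb R$ such that
\begin{equation}\label{barrier}
\begin{cases}
v(\bm x,0)<0, & \bm x\in\mathcal X_0,\\
v(\bm x,t)\ge0, & (\bm x,t)\in\partial\mathcal S\times[0,T],\\
\mathcal L^{\bm d}v(\bm x,t)\le0, & (\bm x,t)\in\overline{\mathcal S}\times[0,T],\ \bm d\in\mathcal D,
\end{cases}
\end{equation}
where $\mathcal L^{\bm d}v=\partial_tv+\nabla_{\bm x}v\cdot\bm f(\bm x,\bm d)$.
\end{definition}

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, if a time-dependent barrier certificate exists, then system \eqref{sys} is safe over $[0,T]$.
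\end{proposition}

The standard proof is recalled in Appendix A. For the converse we use three textbook facts \cite{Bre}, where $I$ is a compact interval.
\begin{itemize}
\item[(F1)] A uniformly bounded sequence of curves on $I$ with a common Lipschitz constant has a uniformly convergent subsequence.
\item[(F2)] A sequence in a bounded, closed, convex subset of $L^2(I;\mathbb R^m)$ has a subsequence that converges weakly to a point of that subset.
\item[(F3)] The convolution of a bounded measurable function with a compactly supported $C^\infty$ function is $C^\infty$.
\end{itemize}

\section{Converse Theorem for Safety Verification}

In this section we define the enlarged reachable set, show that it avoids the boundary of the safe set, and mollify its indicator. Assumption~\ref{ass} is in force throughout.

We treat time as a state. For $\bm z=(\bm x,t)$, put $\bm g(\bm z,\bm d)=(\bm f(\bm x,\bm d),1)$, so that $\mathcal L^{\bm d}v=\nabla v\cdot\bm g$. Define the compact sets
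\[
K=\overline{\mathcal S}\times[0,T],\qquad
Z_0=\mathcal X_0\times\{0\},\qquad
\Gamma=\partial\mathcal S\times[0,T],
\]
and let $M\ge1$ be a bound for $\|\bm g\|$ on $K\times\mathcal D$.

For $\epsilon>0$, let $A_\epsilon\subseteq\mathbb R^{n+1}$ be the set of all points $\bm p(\tau)$, where $\tau\ge0$,
\begin{equation}\label{path}
\bm p(s)=\bm p(0)+\int_0^s\bm g(\bm q(r),\bm u(r))\,dr\qquad(s\ge0)
\end{equation}
for some measurable $\bm q\colon[0,\infty)\to K$ and some $\bm u\in\mathcal M$, and
\begin{equation}\label{close}
\dist(\bm p(0),Z_0)<\epsilon,\qquad
\sup_{0\le s\le\tau}\|\bm p(s)-\bm q(s)\|<\epsilon .
\end{equation}
Thus $\bm p$ starts near $Z_0$ and takes its velocity from a nearby point $\bm q$ of $K$. Formula \eqref{path} is an explicit integral, so there is no differential equation to solve.

\begin{lemma}\label{lem:basic}
For every $\epsilon>0$ the following hold.
\begin{itemize}
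\item[\rm(a)] The set $A_\epsilon$ is open.
\item[\rm(b)] If $\bm z\in Z_0$ and $\|\bm a\|<\epsilon$, then $\bm z+\bm a\in A_\epsilon$.
\item[\rm(c)] If $\bm z\in K$, $\bm d\in\mathcal D$, $\sigma>0$ and $\|\bm a\|+\sigma M<\epsilon$, then
\[
\bm z+\bm a\in A_\epsilon
\quad\Longrightarrow\quad
\bm z+\bm a+\sigma\bm g(\bm z,\bm d)\in A_\epsilon .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Adding a small constant vector to $\bm p$ preserves \eqref{path} and the strict inequalities \eqref{close}.

(b) Take $\tau=0$, $\bm p(0)=\bm z+\bm a$, $\bm q\equiv\bm z$ and any $\bm u$.

(c) Write $\bm z+\bm a=\bm p(\tau)$, and redefine $(\bm q,\bm u)$ to equal $(\bm z,\bm d)$ on $(\tau,\infty)$. For $0<r\le\sigma$, the new curve satisfies $\bm p(\tau+r)=\bm z+\bm a+r\bm g(\bm z,\bm d)$. This point lies within $\|\bm a\|+\sigma M<\epsilon$ of $\bm q(\tau+r)=\bm z$, so \eqref{close} holds up to time $\tau+\sigma$.
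\end{proof}

\begin{lemma}\label{lem:margin}
If system \eqref{sys} is safe over $[0,T]$, then there is $\epsilon>0$ such that $\dist(\bm y,\Gamma)\ge\epsilon$ for all $\bm y\in A_\epsilon$.
\end{lemma}

\begin{proof}
Suppose not. Then for each integer $k\ge1$ there are $\bm p_k,\bm q_k,\bm u_k,\tau_k$ that satisfy \eqref{path} and \eqref{close} with $\epsilon=1/k$, and such that $\dist(\bm p_k(\tau_k),\Gamma)<1/k$. The last coordinate of $\bm p_k$ grows at unit rate, so $\tau_k\in I:=[0,T+2]$.

On $I$, the curves $\bm p_k$ are uniformly bounded and $M$-Lipschitz. The $\mathcal D$-valued functions form a bounded, closed, convex subset of $L^2(I;\mathbb R^m)$. By (F1) and (F2), along a subsequence,
\[
\tau_k\to\tau,\qquad
\bm p_k\to\bm p\ \text{ uniformly on }I,\qquad
\bm u_k\rightharpoonup\bm u\ \text{ in }L^2(I;\mathbb R^m),
\]
where $\bm u$ may be taken in $\mathcal M$. In particular, $\bm p(0)\in Z_0$ and $\bm p(\tau)\in\Gamma$.

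Fix $0\le s<\tau$. By \eqref{close}, $\bm q_k\to\bm p$ uniformly on $[0,s]$, so $\bm p([0,s])\subseteq K$. We have
\[
\bm p_k(s)-\bm p_k(0)
=\int_0^s\bigl[\bm g(\bm q_k,\bm u_k)-\bm g(\bm p,\bm u_k)\bigr]\,dr
+\int_0^s\bm g(\bm p,\bm u_k)\,dr .
\]
The first integral tends to $0$, because $\bm g$ is uniformly continuous on $K\times\mathcal D$. The second tends to $\int_0^s\bm g(\bm p,\bm u)\,dr$ by weak convergence, because $\bm g$ is affine in $\bm d$ with continuous coefficients. Hence
\[
\bm p(s)=\bm p(0)+\int_0^s\bm g(\bm p,\bm u)\,dr
\]
for $s<\tau$, and by continuity for $s=\tau$. This says that $\bm p(s)=(\bm\phi^{\bm u}_{\bm x_0}(s),s)$ on $[0,\tau]$ for some $\bm x_0\in\mathcal X_0$. Since $\bm p(\tau)\in\Gamma$, this trajectory lies on $\partial\mathcal S$ at time $\tau\le T$. As $\mathcal S$ is open, this contradicts safety.
\end{proof}

We can now prove the theorem of \cite{LWWWX}.

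\begin{theorem}\label{main}
Under Assumption~\ref{ass}, system \eqref{sys} is safe over $[0,T]$ if and only if it has a time-dependent barrier certificate. In that case the certificate can be chosen in $C^\infty(\mathbb R^{n+1})$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop} gives one direction. Suppose that the system is safe, take $\epsilon$ from Lemma~\ref{lem:margin}, and put $A=A_\epsilon$. Let $\rho$ be a $C^\infty$ probability density on $\mathbb R^{n+1}$ supported in the ball $B=\{\bm a:\|\bm a\|<\epsilon/2\}$. Define
\begin{equation}\label{v}
v(\bm z)=-\int_B\mathbf 1_A(\bm z+\bm a)\,\rho(\bm a)\,d\bm a .
\end{equation}
By Lemma~\ref{lem:basic}(a) and (F3), $v$ is well defined and $C^\infty$. We check the three conditions in \eqref{barrier}.

If $\bm z\in Z_0$, then $\bm z+B\subseteq A$ by Lemma~\ref{lem:basic}(b), so $v(\bm z)=-1$.

If $\bm z\in\Gamma$, then $\bm z+B$ misses $A$ by Lemma~\ref{lem:margin}, so $v(\bm z)=0$.

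If $\bm z\in K$, $\bm d\in\mathcal D$ and $0<\sigma<\epsilon/(2M)$, then Lemma~\ref{lem:basic}(c) gives
\[
\mathbf 1_A\bigl(\bm z+\sigma\bm g(\bm z,\bm d)+\bm a\bigr)\ge\mathbf 1_A(\bm z+\bm a)
\qquad\text{for all }\bm a\in B .
\]
Integrating against $\rho$ yields $v(\bm z+\sigma\bm g(\bm z,\bm d))-v(\bm z)\le0$. Dividing by $\sigma$ and letting $\sigma\downarrow0$ gives $\mathcal L^{\bm d}v(\bm z)\le0$.
\end{proof}

\begin{remark}
In \cite{LWWWX} the safe set is given as $\mathcal S=\{h<0\}$, with $\partial\mathcal S=\{h=0\}$ and $h$ locally Lipschitz. Lemma~5 there provides a certificate that also satisfies $v(\bm x,t)\ge h(\bm x)$ on $K$. A multiple of \eqref{v} has this property too. The set $C=\{\bm z\in K:\dist(\bm z,\Gamma)\ge\epsilon/2\}$ is a compact subset of $\mathcal S\times[0,T]$, so $h\le-\delta$ on $C$ for some $\delta>0$. Then $\delta v\ge-\delta\ge h$ on $C$, while $\delta v=0\ge h$ on $K\setminus C$ by Lemma~\ref{lem:margin}.
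\end{remark}

\begin{remark}
Apart from Remark~\ref{rem:cont}, the Lipschitz condition served only to make solutions unique. The same proof therefore applies when $\bm f_1$ and $\bm f_2$ are merely continuous, provided that the rest of Assumption~\ref{ass} holds and safety is required of every maximal solution.
\end{remark}

\section{Examples}

Convexity of $\mathcal D$ enters the proof only through (F2) in Lemma~\ref{lem:margin}. The following version of the classical chattering example shows that it cannot be omitted from the theorem.

\begin{example}
Consider
\[
\dot x_1=d,\qquad \dot x_2=1-x_1^2,
\]
with $\mathcal D=\{-1,1\}$, $\mathcal X_0=\{(0,0)\}$, $\mathcal S=(-2,2)\times(-1,1)$ and $T=1$. On $[0,1]$, every trajectory has $|x_1|\le1$, so $x_2$ is nondecreasing. Since $|\dot x_1|=1$ almost everywhere, $x_1$ does not vanish identically, and
\[
0\le x_2(t)\le x_2(1)=1-\int_0^1x_1(r)^2\,dr<1 .
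\]
The system is therefore safe. However, $\mathcal L^dv$ is affine in $d$, so any certificate would also be a certificate for $\mathcal D=[-1,1]$. This is impossible by Proposition~\ref{prop}, because the disturbance $d\equiv0$ leads to $(0,1)\in\partial\mathcal S$ at time $1$.
\end{example}

\section{Conclusion}

Under Assumption~\ref{ass}, a system that is safe over a finite horizon has the smooth barrier certificate \eqref{v}. Compactness keeps an enlarged reachable set away from the boundary of the safe set, and averaging its indicator gives the three barrier inequalities. This recovers the converse theorem of \cite{LWWWX} in full. The result is an existence statement: the proof gives no lower bound on $\epsilon$ and no algorithm for computing $A_\epsilon$.

\section*{Appendix A}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $v$ satisfy \eqref{barrier}, and write $\bm\phi=\bm\phi^{\bm u}_{\bm x_0}$ with $\bm x_0\in\mathcal X_0$ and $\bm u\in\mathcal M$. A maximal solution cannot cease to exist while it remains in the compact set $\overline{\mathcal S}$. So if safety fails for $\bm\phi$, there is a first time $\tau\le T$ with $\bm\phi(\tau)\in\partial\mathcal S$, and $\bm\phi([0,\tau])\subseteq\overline{\mathcal S}$. On $[0,\tau]$, the function $t\mapsto v(\bm\phi(t),t)$ is absolutely continuous, with derivative $\mathcal L^{\bm u(t)}v(\bm\phi(t),t)\le0$ almost everywhere. Hence $0\le v(\bm\phi(\tau),\tau)\le v(\bm x_0,0)<0$, a contradiction.
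\end{proof}

\end{document}
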